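# Uniform limit theorems under dependent random truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory of the Lynden-Bell estimator requires the variable of interest and the truncation variable to be independent. We assume instead that their joint law has finite rank. This allows an unknown number of unobserved subpopulations with unspecified distributions, and it needs no copula model, covariate, proxy or smoothness. We give a necessary and sufficient condition for identifiability and construct an explicit estimator. It yields a uniform law of large numbers under that condition alone, and a uniform central limit theorem under bracketing entropy and an analogue of Woodroofe's integral condition. For regular laws we also determine the optimal rate of estimation, which the same estimator attains adaptively. At a law with equal margins and a positive polynomial copula density of full rank $r\ge2$, this rate is $n^{-1/(2r)}$.

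*Keywords:* dependent left truncation, latent classes, identifiability, uniform limit theorems, minimax rate.

## 1. Introduction and Preliminaries

Much of large sample theory rests on the uniform forms of the law of large numbers (LLN) and the central limit theorem (CLT). For completely observed i.i.d. data, DeHardt [4] derived the first from finiteness of the bracketing numbers. Ossiander [14] derived the second from finiteness of the bracketing entropy integral.

Under random left truncation, a variable $Y\sim F$ is recorded only when it is at least as large as a second variable $T\sim G$. If the two are independent, $F$ is estimated by the product-limit estimator of Lynden-Bell [12]. Woodroofe [21] found the support condition for identifiability and the condition $\int dF/G<\infty$ for weak convergence. He and Yang [10] proved the LLN for integrals, and Stute and Wang [17] proved the CLT. Fakoor and Zamini [7] gave versions of both that are uniform over classes with bracketing entropy.

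Independence is fragile. It is lost as soon as the population contains two groups that differ in both entry times and lifetimes, even if $T$ and $Y$ are independent within each group. Some restriction must replace it, since the joint law can be altered at will on $\{T>Y\}$; see also Cheng, Hall and Yang [3]. The usual remedies bring in outside information: a specified family of copulas [2, 5, 6], covariates that explain the dependence [19], or measured proxies of the latent factors [20].

Our aim is to show that finitely many latent groups can be corrected for from the pairs $(T,Y)$ alone. The groups themselves are in general not identifiable, even without truncation [9], but the joint law is. We prove an identifiability criterion (Theorem 1), a uniform LLN (Theorem 2), a uniform CLT (Theorem 3), and matching upper and lower bounds on the rate (Theorem 4).

Several ideas come from elsewhere. In finite rank, the algebra behind Theorem 1 is that of minimal rank extensions of triangular kernels [11]. Identity (1.3) is the skeleton decomposition of a matrix [8]. Our weights are analogues of the bridge functions of proximal inference [13, 20], and we split the sample as in [15]. The closest statistical work is on low-rank panels with staggered missing entries [1, 22], where some rows and some columns are observed completely. Here every value of $T$ and every value of $Y$ may be subject to truncation. The resulting degeneracy at the endpoints is what determines the rate.

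Consider a population of $N$ i.i.d. pairs $(T,Y)$ with law $H$ and continuous margins $G$ and $F$. Let $\alpha=H\{t\le y\}>0$. Given their number $n$, the recorded pairs are i.i.d. with law
$$H^*(dt,dy)=\alpha^{-1}1\{t\le y\}\,H(dt,dy).$$
Its margins are $G^*$ and $F^*$, and $H_n^*,G_n^*,F_n^*$ are the empirical versions. Put $a_F=\inf\{x:F(x)>0\}$ and $b_F=\sup\{x:F(x)<1\}$, and likewise for $G$. We assume $a_F<b_G$, since otherwise nothing is truncated.

We write $\mu\varphi=\int\varphi\,d\mu$ and $(\psi\otimes\varphi)(t,y)=\psi(t)\varphi(y)$. For a signed measure $\mu$ on the plane, $\|\mu\|$ is the supremum of $|\mu(I\times J)|$ over intervals $I,J$. Euclidean and operator norms are written $|\cdot|$, and $\sigma(A)$ is the least singular value of $A$. The letters $c,K$ denote positive constants that may change from line to line.

The reflection $(T,Y)\mapsto(-Y,-T)$ preserves the truncation rule. A prime denotes the mirror image of an object under this reflection, and statements are proved for one side only.

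**Definition 1.** Let
$$\mathcal U=\{E[v(Y)\mid T=\cdot\,]:v\text{ bounded Borel}\}\subset L^2(G),$$
the expectation being taken under $H$. The *rank* of $H$ is $r=\dim\mathcal U$.

Suppose $r<\infty$. Let $\boldsymbol\gamma$ be a column vector listing an orthonormal basis of $\mathcal U$, and put $\mathbf f=E[\boldsymbol\gamma(T)\mid Y=\cdot\,]$. Both are bounded. Expanding $E[v(Y)\mid T]$ in this basis gives
$$H(dt,dy)=h(t,y)\,G(dt)F(dy),\qquad h(t,y)=\boldsymbol\gamma(t)^\top\mathbf f(y),\tag{1.1}$$
and the coordinates of $\mathbf f$ form a basis of $\mathcal U'$. Thus $r$ is the least number of terms in a representation $H=\sum_kG_k\otimes F_k$ by signed measures. Rank one means independence. A mixture of $r$ groups, with independence inside each, has rank at most $r$.

**Definition 2.** With infima over the unit vectors $\gamma\in\mathcal U$, put
$$\lambda(x)=\inf_\gamma\int_{-\infty}^x\gamma^2dG,\qquad 
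\kappa(x)=\inf_\gamma\frac1{G^*(x)^2}\int_{-\infty}^x\Big(\int_{-\infty}^z\gamma\,dG\Big)^2dG^*(z),\tag{1.2}$$
where $0/0=0$. The law $H$ is *regular* if $\kappa\ge c\lambda$ on $(a_F,\infty)$ and $\kappa'\ge c\lambda'$ on $(-\infty,b_G)$.

For instance, $\lambda'(x)$ is the infimum of $\int_x^\infty\gamma^2dF$ over unit vectors of $\mathcal U'$. The number $\lambda(x)$ measures how well the least visible direction of dependence is represented among those who enter by time $x$. Always $\lambda\le G$ and $\lambda'\le1-F$, with equality under independence.

**Definition 3.** The bracketing number $N_{[\,]}(\epsilon,\mathcal F,L^q(\mu))$ is the least number of sets $\{\varphi:l\le\varphi\le\bar l\}$, with $l,\bar l\in L^q(\mu)$ and $\|\bar l-l\|_{L^q(\mu)}<\epsilon$, that cover $\mathcal F$. We put
$$J(\mathcal F,\mu)=\int_0^1\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,L^2(\mu))}\,d\epsilon .$$

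Weak convergence in $\ell^\infty$, written $\Rightarrow$, and outer probabilities are understood as in [18]. We now construct the estimator in three steps.

*Step 1: a frame.* A frame of size $k$ is a list of rationals $t_1,\dots,t_k\le s\le y_1,\dots,y_k$. It defines the column vectors $u(t)=(1\{t\le t_j\})_j$ and $v(y)=(1\{y\ge y_j\})_j$, and the matrices
$$M=H^*[u(T)v(Y)^\top],\qquad M_n=H_n^*[u(T)v(Y)^\top].$$
Fix an enumeration of all frames. Among the first $n$, accept those with $\sigma(M_n)>kn^{-1/4}$. Select the first accepted frame of largest size, and call its size $r_n$.

Introduce the vector measures
$$\mathbf F(B)=\alpha^{-1}H[u(T)1_B(Y)],\qquad \mathbf G(B)=\alpha^{-1}H[v(Y)1_B(T)],$$
and write $\mathbf G(x)=\mathbf G((-\infty,x])$. If the frame has size $r$ and $M$ is invertible, Lemma 2 gives
$$\alpha^{-1}H(dt,dy)=\mathbf G(dt)^\top M^{-1}\mathbf F(dy).\tag{1.3}$$

*Step 2: weights.* Suppose $\beta(t,y)\in\mathbb R^r$ vanishes for $t>y$ and satisfies $\int\beta(t,y)\mathbf G(dt)^\top=M$. Then (1.3) gives $H^*[\beta(T,Y)\varphi(Y)]=\mathbf F\varphi$. For $y\ge s$ we take $\beta(t,y)=u(t)$. For $a_F<y<s$ we take $\beta(t,y)=M\Gamma_y^{-1}z_y(t)$, where
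$$z_y(t)=\frac1{G^*(y)^2}\int_{[t,y]}\mathbf G(x)\,dG^*(x),\qquad
\Gamma_y=\frac1{G^*(y)^2}\int_{(-\infty,y]}\mathbf G(x)\mathbf G(x)^\top dG^*(x).\tag{1.4}$$
These are observable, because $\mathbf G(x)=H^*[v(Y)1\{T\le x\}]$ for $x\le s$.

Let $\mathbb P_1$ and $\mathbb P_2$ be the empirical measures of the observations with odd and even indices. A hat means that $H^*$ is replaced by $\mathbb P_1$, again with $0/0=0$. Since $\Gamma_y$ may degenerate as $y\downarrow a_F$, we regularize its inverse. Put $\ell_n=n^{-1}\log^2n$ and
$$\hat\Lambda(y)=\int_{(-\infty,y]}\frac{d\hat F^*}{\hat G^*},\qquad
\tau(y)=\min\big\{\ell_n^{-1},\ \max(\sqrt n,\ n\hat\Lambda(y))\big\}.\tag{1.5}$$
Set $\hat\beta(t,y)=u(t)$ for $y\ge s$. For $y<s$ set
$$\hat\beta(t,y)=\hat M\hat R_y\hat z_y(t),\qquad \hat R_y=\big(\hat\Gamma_y+\tau(y)^{-1}I\big)^{-1}.$$

*Step 3: the estimator.* Let $\mathbf F_n\varphi$ be the average of $\mathbb P_2[\hat\beta(T,Y)\varphi(Y)]$ and the same quantity with the two half-samples exchanged. Let $\mathbf G_n$ be the mirror image of $\mathbf F_n$. Define
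$$\alpha_n^{-1}=\mathbf G_n(\mathbb R)^\top M_n^{-1}\mathbf F_n(\mathbb R),\qquad
H_n(dt,dy)=\alpha_n\,\mathbf G_n(dt)^\top M_n^{-1}\mathbf F_n(dy).\tag{1.6}$$
If the construction is undefined, take $H_n=H_n^*$ and $\alpha_n=r_n=1$. The second margin $F_n$ of $H_n$ estimates $F$. No feature of $H$, not even its rank, has to be supplied.

Section 2 contains the theorems and derives them from four propositions. The propositions are proved in Section 3.

## 2. Main results

### 2.1. Identifiability

**Assumption A.** $\lambda(x)>0$ for all $x>a_F$, and $\lambda'(x)>0$ for all $x<b_G$.

Under independence this is Woodroofe's condition $a_G\le a_F$, $b_G\le b_F$. For a minimal representation $H=\sum_{k\le r}G_k\otimes F_k$, it says that the $G_k$ are linearly independent on each $(-\infty,x]$ with $x>a_F$, and the $F_k$ on each $[x,\infty)$ with $x<b_G$. It holds, for example, for every finite mixture of groups with Weibull, gamma or lognormal distributions on $(0,\infty)$.

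**Theorem 1.**

(i) *Two laws that satisfy Assumption A and have the same $H^*$ are equal. Their ranks need not be known, and may be infinite.*

(ii) *Let $H$ have rank $r<\infty$, with $h$ bounded away from zero. Then $H$ is the only law of rank at most $r$ with the given $H^*$, $a_F$ and $b_G$ if and only if Assumption A holds.*

We need the following lemma.

**Lemma 1.** *Under Assumption A, $F$ and $F^*$ have the same null sets, and so do $G$ and $G^*$.*

*Proof.* Clearly $F^*\le F/\alpha$ as measures. Let $a>a_F$ and $B\subset(a,\infty)$ with $F^*(B)=0$. The function $P(Y\in B\mid T=\cdot\,)\in\mathcal U$ vanishes on $(-\infty,a]$. Since $\lambda(a)>0$, it vanishes identically, so $F(B)=0$. Now let $a\downarrow a_F$. ∎

**Proof of Theorem 1.** (i) Let $H_1,H_2$ be the two laws. By Lemma 1 they share $a_F$ and $b_G$. Fix $a_F<a<b<b_G$. Take bounded $\psi$ vanishing on $(b,\infty)$ and bounded $\varphi$ vanishing on $(-\infty,a)$.

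Since $\lambda_1(a)>0$, the functional $\gamma1_{(-\infty,a]}\mapsto\int\psi\gamma\,dG_1$, $\gamma\in\mathcal U_1$, is well defined and bounded. The Riesz theorem gives $\psi_0\in L^2(G_1)$, vanishing on $(a,\infty)$, such that
$$E_1[\psi_0(T)-\psi(T)\mid Y]=0.$$
The mirror argument for $H_2$ gives $\varphi_0\in L^2(F_2)$, vanishing on $(-\infty,b)$, such that
$$E_2[\varphi_0(Y)-\varphi(Y)\mid T]=0.$$
Both functions lie in $L^2(H^*)$.

If $g$ is bounded and vanishes on $(-\infty,b)$, then $(\psi_0-\psi)\otimes g$ is supported in $\{t\le y\}$. Its $H^*$-integral is therefore a multiple of its $H_1$-integral, which is zero. By approximation in $L^2(H^*)$ we may take $g=\varphi_0$. In the same way $H^*[\psi_0\otimes(\varphi_0-\varphi)]=0$. Hence
$$\frac{H_1(\psi\otimes\varphi)}{\alpha_1}=H^*(\psi_0\otimes\varphi)=H^*(\psi_0\otimes\varphi_0)=H^*(\psi\otimes\varphi_0)=\frac{H_2(\psi\otimes\varphi)}{\alpha_2}.$$
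Letting $a\downarrow a_F$ and $b\uparrow b_G$ gives $H_1/\alpha_1=H_2/\alpha_2$, so $H_1=H_2$.

(ii) Suppose Assumption A holds. For $a_F<x<b_G$, the restriction of $H$ to $(-\infty,x]\times[x,\infty)$ is not a sum of fewer than $r$ products. A competing law is proportional to $H$ on these quadrants. It therefore has rank $r$, and its factors are linearly independent on the two half-lines. So it satisfies Assumption A, and (i) applies.

Suppose instead that $\lambda(x)=0$ for some $x>a_F$. Then some nonzero $\gamma\in\mathcal U$ vanishes on $(-\infty,x]$. Choose a bounded $g$ that is nonzero in $L^2(F)$, vanishes on $(x,\infty)$, and has $\int g\,dF=0$. For small $\rho\neq0$, the function $h+\rho\,\gamma\otimes g$ is the density of a different law of rank at most $r$, with the same null sets as $H$. It agrees with $h$ on $\{t\le y\}$. ∎

**Remark 1.** Part (i) has content in infinite rank. Let $T$ and $Y$ be uniform on $(0,3)$ and $(1,4)$, with $h$ an arbitrary copula density evaluated at the fractional parts of $t$ and $y$. Then $\lambda(a_F)=\lambda'(b_G)=1/3$.

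### 2.2. Uniform LLN

From now on, $H$ has finite rank $r$ and satisfies Assumption A.

The measure $H_n$ may have negative atoms, so we first make it positive. Let $\Pi_n$ be the partition of $\mathbb R$ into intervals by the first $\lfloor\log\log n\rfloor$ terms of an enumeration of the rationals. A *cell* is a set $C=I\times J$ with $I,J\in\Pi_n$. Put $\mu_n=G_n^*\otimes F_n^*$, and let $\tilde H_n$ be the probability measure proportional to
$$\sum_C\max\{H_n(C),0\}\,\mu_n(\,\cdot\mid C).$$
Cells with $\mu_n(C)=0$ have $H_n(C)=0$ and are omitted.

**Theorem 2.** *Almost surely, $r_n=r$ for all large $n$, and $\alpha_n\to\alpha$. If $\mathcal F$ is a uniformly bounded class of Borel functions on $\mathbb R^2$ with $N_{[\,]}(\epsilon,\mathcal F,L^1(H))<\infty$ for every $\epsilon>0$, then*
$$\sup_{\varphi\in\mathcal F}\Big|\int\varphi\,d(\tilde H_n-H)\Big|\longrightarrow0\quad a.s.$$

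The proof rests on the following proposition.

**Proposition 1.** $\sum_{J\in\Pi_n}|\mathbf F_n(J)-\mathbf F(J)|\to0$ *almost surely.*

**Proof of Theorem 2.** The assertion on $r_n$ is part of Lemma 2. Proposition 1, its mirror image and (1.3) give, almost surely, $\alpha_n\to\alpha$ and $\sum_C|H_n(C)-H(C)|\to0$. For a fixed bounded Borel $\varphi$ it follows that
$$\tilde H_n\varphi=\sum_CH(C)\,\mu_n(\varphi\mid C)+o(1).$$

Let $\mu=G^*\otimes F^*$. By (1.1) and Lemma 1, $H\ll\mu$. The cells with $\mu(C)<n^{-1/8}$ have total $\mu$-mass $o(1)$, hence total $H$-mass $o(1)$.

The statistic $\mu_n(\varphi1_C)$ has mean $\mu(\varphi1_C)+O(1/n)$, and changing one observation changes it by $O(1/n)$. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely for large $n$,
$$|(\mu_n-\mu)(\varphi1_C)|+|(\mu_n-\mu)(C)|\le n^{-1/4}\quad\text{for all cells }C.$$
Thus $\tilde H_n\varphi=H\varphi_n+o(1)$, where $\varphi_n$ is the conditional expectation of $\varphi$ under $\mu$ given the cells. By martingale convergence $\varphi_n\to\varphi$ $\mu$-a.e., so $\tilde H_n\varphi\to H\varphi$ a.s.

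Finally, cover $\mathcal F$ by finitely many $\epsilon$-brackets, whose endpoints may be taken bounded. Since $\tilde H_n$ is positive, the supremum in the theorem is at most $\epsilon$ plus the largest error at an endpoint. Let $n\to\infty$, and then $\epsilon\downarrow0$ along a sequence. ∎

**Corollary 1.** *The joint and marginal distribution functions of $\tilde H_n$ converge uniformly to those of $H$, almost surely.*

*Proof.* Take for $\mathcal F$ the indicators of quadrants. ∎

### 2.3. Uniform CLT

In this subsection we add an integrability condition.

**Assumption B.** $\displaystyle\int\frac{dF}\kappa+\int\frac{dG}{\kappa'}<\infty.$

By Lemma 2 the selected frame is eventually a fixed one. For that frame, define
$$\eta_\varphi=\beta(T,Y)\varphi(Y)+\int_{y<s}\varphi(y)\,\{u(T)-\beta(T,y)\}\,v(Y)^\top M^{-1}\mathbf F(dy).$$
Let $\eta'_\psi$ be its mirror image, and put
$$\chi(\psi,\varphi)=(\eta'_\psi)^\top M^{-1}\mathbf F\varphi+(\mathbf G\psi)^\top M^{-1}\big\{\eta_\varphi-u(T)v(Y)^\top M^{-1}\mathbf F\varphi\big\}.$$

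**Theorem 3.** *Suppose Assumption B holds. Let $\mathcal F$ and $\mathcal G$ be classes of Borel functions on $\mathbb R$ with $J(\mathcal F,dF/\kappa)<\infty$ and $J(\mathcal G,dG/\kappa')<\infty$. Then*
$$\sqrt n\int\psi\otimes\varphi\;d(H_n-H)\ \Rightarrow\ W(\psi,\varphi)\quad\text{in }\ell^\infty(\mathcal G\times\mathcal F).$$
*Here $W$ is a tight centered Gaussian process whose covariance is that of the variables*
$$\zeta(\psi,\varphi)=\alpha\{\chi(\psi,\varphi)-H(\psi\otimes\varphi)\,\chi(1,1)\}$$
*under $H^*$. In particular $\sqrt n\int\varphi\,d(F_n-F)$ converges weakly in $\ell^\infty(\mathcal F)$. Moreover $\sqrt n(\alpha_n-\alpha)\Rightarrow N(0,\alpha^4\operatorname{Var}\chi(1,1))$.*

Two propositions are needed, both under the hypotheses of the theorem.

**Proposition 2.** $\sup_{\varphi\in\mathcal F}|\mathbf F_n\varphi-\mathbf F\varphi-(H_n^*-H^*)\eta_\varphi|=o_P(n^{-1/2})$.

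**Proposition 3.** *Each coordinate of $\{\eta_\varphi:\varphi\in\mathcal F\}$ is an $H^*$-Donsker class.*

**Remark 2.** Under independence, Lemma 2 gives $\kappa\asymp G$ and $\kappa'\asymp1-F$. Assumption B then reads $\int dF/G+\int dG/(1-F)<\infty$. In general rank, the counterpart of the hypothesis $a_G<a_F$ of [7] is $\lambda(a_F)>0$, $\lambda'(b_G)>0$. In that case Assumption B is automatic, and the entropy conditions are the usual ones in $L^2(F)$ and $L^2(G)$. We do not claim that $H_n$ has the least asymptotic variance; for $r=1$ it differs from the Lynden-Bell estimator.

**Proof of Theorem 3.** By Assumption B we may add the constant $1$ to both classes. A finite union of Donsker classes is Donsker. Propositions 2 and 3 and their mirror images therefore give the joint weak convergence of
$$\sqrt n\,(\mathbf G_n-\mathbf G,\ M_n-M,\ \mathbf F_n-\mathbf F),$$
with influence functions $\eta'_\psi$, $u(T)v(Y)^\top$ and $\eta_\varphi$. The vectors $\mathbf F\varphi$ and $\mathbf G\psi$ are bounded over the classes. A Taylor expansion of (1.6) gives, uniformly in $(\psi,\varphi)$,
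$$(\alpha_n^{-1}H_n-\alpha^{-1}H)(\psi\otimes\varphi)=(H_n^*-H^*)\chi(\psi,\varphi)+o_P(n^{-1/2}).$$
The case $\psi=\varphi=1$ gives the limit for $\alpha_n$. Expanding the ratio then gives
$$(H_n-H)(\psi\otimes\varphi)=(H_n^*-H^*)\zeta(\psi,\varphi)+o_P(n^{-1/2}),$$
again uniformly. The leading term is a bounded linear function of the jointly convergent processes. ∎

### 2.4. The optimal rate

We now drop Assumption B. Let $\varepsilon_n$ be the positive solution of
$$\varepsilon=\int\min\Big\{1,\frac1{n\varepsilon\lambda}\Big\}dF+\int\min\Big\{1,\frac1{n\varepsilon\lambda'}\Big\}dG.\tag{2.1}$$
It exists and is unique, because the right side is positive, continuous and nonincreasing in $\varepsilon$. Since $\lambda,\lambda'\le1$, we have $\varepsilon_n\ge n^{-1/2}$. Assumption A gives $\varepsilon_n\to0$. Multiplying (2.1) by $n\varepsilon_n$ shows that $\varepsilon_n=O(n^{-1/2})$ if and only if
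$$\int\frac{dF}\lambda+\int\frac{dG}{\lambda'}<\infty.\tag{2.2}$$

**Theorem 4.** *Suppose $h$ is bounded away from zero.*

(i) *There are $c>0$ and laws $H^{(n)}$ of rank $r$, satisfying Assumption A, such that every estimator $\bar H$ based on $n$ observations obeys*
$$\max_{L\in\{H,H^{(n)}\}}P_L\big(\|\bar H-L\|\ge c\,\varepsilon_n\big)\ge\tfrac14 .$$

(ii) *If $H$ is regular and $\varepsilon_n\le\log^{-2}n$ for large $n$, then $\|H_n-H\|=O_P(\varepsilon_n)$ under $H$, and $\|H_n-H^{(n)}\|=O_P(\varepsilon_n)$ under $H^{(n)}$. The restriction on $\varepsilon_n$ is unnecessary if the cap $\ell_n^{-1}$ in (1.5) is replaced by $n$.*

For regular laws with $h$ bounded below, (2.2) is therefore necessary and sufficient for estimation at rate $n^{-1/2}$, and it is equivalent to Assumption B. The upper bound comes from the next proposition.

**Proposition 4.** *Under the hypotheses of (ii), $\sup_J|\mathbf F_n(J)-\mathbf F(J)|=O_P(\varepsilon_n)$, the supremum being over intervals.*

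**Proof of Theorem 4.** (i) Put $\delta=\min\{1,(n\varepsilon_n\lambda)^{-1}\}$. By reflection we may suppose that $\varepsilon_n/2\le\int\delta\,dF\le\varepsilon_n$. Fix $y_0\in(a_F,b_G)$. Assumption A gives $0<F(y_0)<1$. Since $\delta$ is nonincreasing,
$$\int_{y\le y_0}\delta\,dF\ge F(y_0)\,\varepsilon_n/2.$$

The number $\lambda(y)$ is the least eigenvalue of $\int_{-\infty}^y\boldsymbol\gamma\boldsymbol\gamma^\top dG$. Let $w(y)$ be a measurable choice of a corresponding unit eigenvector. As $\sum_j|w_j|\ge1$, some $j$ satisfies $\int_{y\le y_0}\delta|w_j|\,dF\ge c\varepsilon_n$. Choose the signs so that $w_j\ge0$, and put
$$\mathbf g=\delta\,w\,1_{(-\infty,y_0]},\qquad 
\Xi(dt,dy)=\boldsymbol\gamma(t)^\top\mathbf g(y)\,G(dt)F(dy),\qquad 
H^{(n)}=\frac{H+\rho\,\Xi}{1+\rho\,\Xi(\mathbb R^2)}.$$
Here $\rho>0$ is a constant so small that $\rho|\boldsymbol\gamma^\top\mathbf g|\le h/2$. Then $H^{(n)}$ is a law equivalent to $H$. Its factors are $\boldsymbol\gamma\,dG$ and $(\mathbf f+\rho\mathbf g)\,dF$, and $\mathbf g$ vanishes beyond $y_0$. So $H^{(n)}$ has rank $r$ and satisfies Assumption A.

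We first show that the two laws are separated. The map $w\mapsto\sup_I|w^\top\int_I\boldsymbol\gamma\,dG|$ is a norm on $\mathbb R^r$, so
$$\|\Xi\|\ge c\,\Big|\int\mathbf g\,dF\Big|\ge c\,\varepsilon_n .$$
Let $\Xi_0=\Xi-\Xi(\mathbb R^2)H$. Then
$$\Xi_0(\mathbb R\times(y_0,\infty))=-\Xi(\mathbb R^2)(1-F(y_0)),\tag{2.3}$$
which gives $\|\Xi\|\le K\|\Xi_0\|$. The total variation of $\Xi$ is at most $K\varepsilon_n$. Since $H^{(n)}-H=\rho\,\Xi_0/(1+\rho\,\Xi(\mathbb R^2))$, we obtain
$$c\rho\,\varepsilon_n\le\|H^{(n)}-H\|\le K\varepsilon_n.\tag{2.4}$$

Next we show that the observed laws are close. Put $k=\boldsymbol\gamma^\top\mathbf g/h$. Their likelihood ratio is $(1+\rho k)/(1+\rho H^*k)$, so their chi-square divergence is at most
$$4\rho^2H^*k^2\le K\rho^2\int\delta^2\lambda\,dF\le\frac{K\rho^2}{n\varepsilon_n}\int\delta\,dF\le\frac{K\rho^2}n.$$
The likelihood ratio of $n$ observations thus has second moment at most $e^{K\rho^2}$. For small $\rho$, the two laws of the sample are within $1/2$ in total variation. By (2.4), for a small enough $c$ the events $\{\|\bar H-H\|<c\varepsilon_n\}$ and $\{\|\bar H-H^{(n)}\|<c\varepsilon_n\}$ are disjoint. The two error probabilities therefore sum to at least $1/2$.

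(ii) Under $H$, use Proposition 4, its mirror image, (1.3), and $M_n-M=O_P(n^{-1/2})$. The second moment bound gives $P_{H^{(n)}}(E)\le KP_H(E)^{1/2}$ for every event $E$. Together with (2.4), this proves the assertion under $H^{(n)}$. ∎

**Corollary 2.** *Let $a_F=a_G$ and $b_F=b_G$. Suppose $\mathcal U$ has a basis with $\gamma_j\sim G^{d_j}$ at the left endpoint, where $d_1<\dots<d_r=d$, and suppose $F\asymp G^\nu$ there. Suppose the mirror conditions hold with $d',\nu'$, and put*
$$\theta=\min\Big\{\frac\nu{2d+1},\frac{\nu'}{2d'+1}\Big\}.$$
*Then $H$ is regular, and*
$$\varepsilon_n\asymp\begin{cases}n^{-1/2},&\theta>1,\\ (n^{-1}\log n)^{1/2},&\theta=1,\\ n^{-\theta/(1+\theta)},&\theta<1.\end{cases}$$

*Proof.* Testing with $\gamma_r$ gives $\lambda\le KG^{2d+1}$. Since $h$ is bounded, $dG^*/dG\to1/\alpha$ at the left endpoint. In the given basis, the quadratic form defining $\kappa(x)$ therefore has entries
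$$B_{ij}(x)\sim\frac{\alpha\,G(x)^{d_i+d_j+1}}{(d_i+1)(d_j+1)(d_i+d_j+3)}.$$
The matrix with entries $(d_i+d_j+3)^{-1}$ is the Gram matrix of the functions $q^{d_j+1}$ on $(0,1)$, so it is positive definite. Hence $\kappa\ge cG^{2d+1}$ near the endpoint. The bound extends to all $x$ because $(G^*)^2\kappa$ is nondecreasing.

By (3.4) below, $\kappa\asymp\lambda\asymp G^{2d+1}$, and likewise on the other side. With $z=n\varepsilon$, the right side of (2.1) is of order $z^{-1}$, $z^{-1}\log z$ or $z^{-\theta}$ in the three cases. Solving gives the result. ∎

**Remark 3.** Let $F=G$. Let the copula density be a polynomial of degree $r-1$ in each variable, positive on the closed square, with a nonsingular coefficient matrix. Then $d=d'=r-1$ and $\nu=\nu'=1$. For $r\ge2$, the optimal rate at this law, within the model of all laws of rank $r$, is
$$\varepsilon_n\asymp n^{-1/(2r)}.$$
The lower bound already holds for the single number $F(y_0)$. To see this, replace $w(y)^\top\boldsymbol\gamma(t)$ by $G(t)^{r-1}$ in the proof of Theorem 4. The chi-square bound is unchanged, $\Xi(\mathbb R^2)\ge c\varepsilon_n$, and (2.3) applies.

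**Remark 4.** For a fixed frame, the constants in the proof of Proposition 4 depend only on $r$, $\alpha$, $|M^{-1}|$, $\inf h$ and the regularity constant. The upper bound is uniform over laws for which these are controlled.

The dependence on $\kappa$ cannot be removed. Take the margins of Remark 1, put $e(x)=\operatorname{sign}\sin2\pi x$, and let $h=1+\frac12\gamma\otimes f$. Let $f=e$ on $(2,4)$ and $f=\pm e$ on $(1,2)$. Let $\gamma=e$ on $(2,3)$. Divide $(0,2)$ into intervals of length $1/k$, and on each let $\gamma(t)$ be $e(kt)$ times an arbitrary sign. Then $\lambda(a_F)=\lambda'(b_G)=1/3$.

Average over the signs of $\gamma$ and let $k\to\infty$ with $n$ fixed. The constant $\alpha$ converges uniformly to a common limit, and with probability tending to one no interval contains two observations. The averaged likelihood then tends to the one with $\gamma=0$ on $(0,2)$, which does not involve the sign of $f$ on $(1,2)$. Yet that sign changes the mass of $(2,\frac52)\times(1,\frac32)$ by $1/36$. No estimator is uniformly consistent over these laws.

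## 3. Proofs

We use three results on the empirical measure $\mathbb P$ of $m$ independent observations from $H^*$.

First, for a function $g$, for $X=T$ or $X=Y$, and for $q\ge1$, Theorem 2.14.1 of [18] gives
$$E\sup_x\big|(\mathbb P-H^*)[g1\{X\le x\}]\big|^q\le K_q\,m^{-q/2}E(\mathbb Pg^2)^{q/2}.\tag{3.1}$$
Second, if a class $\mathcal C$ has an envelope of $L^2(H^*)$-norm $\delta$, Theorem 2.14.2 of [18] gives
$$E\sup_{g\in\mathcal C}\sqrt m\,|(\mathbb P-H^*)g|\le K\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal C,L^2(H^*))}\,d\epsilon.\tag{3.2}$$
Third, $\mathcal C$ is $H^*$-Donsker if $J(\mathcal C,H^*)<\infty$, by Ossiander's theorem [14].

**Lemma 2.** *Some frame of size $r$ has invertible $M$. Almost surely, the first such frame is selected for all large $n$. For this frame (1.3) holds, and*
$$H(dt,dy)\le KG^*(dt)F(dy)\ \ (t\le s),\qquad F^*(dy)\le KG^*(y)F(dy),\qquad G(x)\le KG^*(x).\tag{3.3}$$
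*For $y>a_F$,*
$$0<\kappa(y)\le K\lambda(y)\le KG^*(y),\qquad\sigma(\Gamma_y)\ge c\,\kappa(y).\tag{3.4}$$
*The constants depend only on $r$, $\alpha$ and $|M^{-1}|$.*

*Proof.* For any frame, (1.1) gives $M=UV/\alpha$, where $U=\int u\boldsymbol\gamma^\top dG$ and $V=\int\mathbf fv^\top dF$. So $M$ has rank at most $r$.

Take a rational $s\in(a_F,b_G)$. By Assumption A, the vectors $\int_{-\infty}^t\boldsymbol\gamma\,dG$ with rational $t\le s$ span $\mathbb R^r$. So do the vectors $\int_y^\infty\mathbf f\,dF$ with rational $y\ge s$. This yields a frame of size $r$ with $M$ invertible.

For every frame of size $k$ we have $|M_n-M|\le k\|H_n^*-H^*\|$. By the Vapnik–Chervonenkis inequality, $\|H_n^*-H^*\|=o(n^{-1/4})$ a.s. Eventually, then, no frame with singular $M$ is accepted, while any given frame with invertible $M$ is. This proves the statement on selection.

For that frame $U$ and $V$ are invertible. Since $d\mathbf F=\alpha^{-1}U\mathbf f\,dF$ and $d\mathbf G^\top=\alpha^{-1}\boldsymbol\gamma^\top V\,dG$, identity (1.3) follows.

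Each coordinate of $\mathbf F$ is a positive measure bounded by $F/\alpha$. On $(-\infty,s]$, each coordinate of $\mathbf G$ is a positive measure bounded by $G^*$. With (1.3) this gives the first inequality in (3.3). The other two follow by integration to the left of $s$. To the right of $s$ they follow from $rG^*(s)\ge|M|\ge1/|M^{-1}|$.

The Cauchy–Schwarz inequality gives $\kappa\le\lambda G/G^*\le K\lambda$, and $\lambda\le G\le KG^*$. Suppose $\kappa(y)=0$. Then for some unit $\gamma\in\mathcal U$, the function $\int_{-\infty}^z\gamma\,dG$ vanishes for $G^*$-almost all $z\le y$. By Lemma 1 it vanishes for $G$-almost all such $z$. Being a continuous function of $G(z)$, it vanishes for all $z\le y$. This contradicts $\lambda(y)>0$.

Finally, let $w$ be a unit vector. Then $w^\top d\mathbf G=\gamma_w\,dG$ for some $\gamma_w\in\mathcal U$, so $w^\top\Gamma_yw\ge\kappa(y)\int\gamma_w^2dG$. Since $Mw=\int u\gamma_w\,dG$, we have $r\int\gamma_w^2dG\ge|M^{-1}|^{-2}$. ∎

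We may therefore work with this fixed frame. The two half-samples play symmetric roles, so we treat only the term in which $\hat\beta$ is computed from the first. For $y\le s$ write
$$p=G^*(y),\qquad\hat p=\hat G^*(y),\qquad D=D(y)=\sup_{x\le y}\big\{|\hat{\mathbf G}(x)-\mathbf G(x)|+|\hat G^*(x)-G^*(x)|\big\}.$$

**Lemma 3.** *We have $ED^2\le Kp/n$. If $np\ge1$, then $ED^4\le K(p/n)^2$. Almost surely, the event*
$$\Omega_n=\big\{D(y)^2\le\ell_n\max(G^*(y),\ell_n)\ \text{ for all }y\le s\big\}$$
*occurs for all large $n$.*

*Proof.* Apply (3.1) to $1\{T\le y\}$ and to $v_j(Y)1\{T\le y\}$. The moment bounds follow from $E\hat p=p$ and $E\hat p^2\le p^2+Kp/n$.

For the last assertion, take a grid of at most $n+1$ points, ending at $s$, that divides $(-\infty,s]$ into intervals of $G^*$-mass at most $1/n$. Fix $c_0>0$. At a grid point $x$, Bernstein's inequality shows that any one coordinate of the error exceeds
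$$c_0\{\ell_n\max(G^*(x),\ell_n)\}^{1/2}$$
with probability at most $2\exp(-c\log^2n)$. These probabilities are summable over the grid and over $n$. All the functions involved are monotone, so passing to points between grid points adds an error of at most $K/n=o(\ell_n)$. Now take $c_0$ small. ∎

The next lemma is the main estimate. It is deterministic, so it applies to the random function $\tau(y)$. It also remains valid where $\hat\Gamma_y$ is not a good relative approximation of $\Gamma_y$.

**Lemma 4.** *Let $a_F<y<s$ and $\tau=\tau(y)$. Put*
$$\omega=\min\{\tau,1/\kappa(y)\},\qquad\xi=\frac{\tau D^2}p\,1\{\tau p\ge1\}.$$
*Let $V_y$ be the total variation of $t\mapsto\hat\beta(t,y)$. Then*
$$|\hat R_y|\le K(1+\xi)\,\omega,\qquad\sup_t|\hat\beta(t,y)|\le V_y\le K\min\big\{\tau,\ (1+\xi)\sqrt{\omega/p}\big\}.\tag{3.5}$$
*The supremum and the total variation of $\beta(\cdot,y)$ are at most $K(\kappa(y)p)^{-1/2}$.*

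*Proof.* The function $\hat\beta(\cdot,y)$ vanishes beyond $y$, so its supremum is at most $V_y$. By (1.4),
$$V_y\le|\hat M|\,\hat p^{-2}\int_{(-\infty,y]}|\hat R_y\hat{\mathbf G}(x)|\,d\hat G^*(x).$$
Here $|\hat M|\le r$, $|\hat R_y|\le\tau$ and $|\hat{\mathbf G}(x)|\le\sqrt r\,\hat p$. Hence $V_y\le K\tau$. Moreover,
$$\hat p^{-2}\int_{(-\infty,y]}|\hat R_y\hat{\mathbf G}|^2d\hat G^*=\operatorname{tr}(\hat R_y\hat\Gamma_y\hat R_y)\le r|\hat R_y|.$$
For $\hat p>0$, the Cauchy–Schwarz inequality now gives
$$V_y\le K\big(|\hat R_y|/\hat p\big)^{1/2}.\tag{3.6}$$
The same computation with $\Gamma_y^{-1}$, together with (3.4), proves the assertion on $\beta$.

Suppose $\tau p<1$. Then (3.4) gives $\omega\ge c\tau$. So $|\hat R_y|\le\tau\le K\omega$ and $\tau^2\le\tau/p\le K\omega/p$, which proves (3.5).

Now suppose $\tau p\ge1$. Then $\omega\ge c/p$ and $D/p\le\sqrt\xi$. For $0<q<1$, let $x_q$ be the $qp$-quantile of $G^*$ and $\hat x_q$ the $q\hat p$-quantile of $\hat G^*$. Put $a(q)=\mathbf G(x_q)$ and $\hat a(q)=\hat{\mathbf G}(\hat x_q)$, with $\hat a=0$ if $\hat p=0$. Then
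$$p\,\Gamma_y=\int_0^1aa^\top dq,\qquad\hat p\,\hat\Gamma_y=\int_0^1\hat a\hat a^\top dq.$$

If $\hat p>0$, continuity of $G^*$ gives $|G^*(\hat x_q)-G^*(x_q)|\le2D$. The coordinates of $\mathbf G$ are dominated by $G^*$, so $|\hat a-a|\le(1+2\sqrt r)D$. If $\hat p=0$, this bound is immediate. Evaluate both quadratic forms at a least eigenvector of $\hat\Gamma_y$ to get
$$c\,\kappa(y)\le\sigma(\Gamma_y)\le2\,\frac{\hat p}p\,\sigma(\hat\Gamma_y)+K\frac{D^2}p\le K(1+\xi)\big(\sigma(\hat\Gamma_y)+\tau^{-1}\big).$$
Together with $|\hat R_y|\le\tau$, this is the first inequality in (3.5).

If $\hat p\ge p/2$, the second inequality follows from (3.6). Otherwise $D>p/2$, so $\tau<4\xi/p$. In that case
$$V_y\le K\tau\le K\xi/p\le K\xi\sqrt{\omega/p}.\qquad∎$$

Since $\tau\le\ell_n^{-1}$, we have $\xi\le1$ on $\Omega_n$ for all $y$.

Now put $\Delta(y)=\int\hat\beta(t,y)\mathbf G(dt)^\top-M$. Because $\hat\beta$ vanishes for $t>y$, identity (1.3) gives
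$$\mathbb P_2[\hat\beta\varphi]-\mathbf F\varphi=(\mathbb P_2-H^*)[\hat\beta\varphi]+\int_{y<s}\varphi(y)\Delta(y)M^{-1}\mathbf F(dy).\tag{3.7}$$
By Fubini's theorem, $\int\hat z_y\,d\hat{\mathbf G}^\top=\hat\Gamma_y$. Therefore
$$\Delta(y)=(\hat M-M)-\tau^{-1}\hat M\hat R_y-\int\hat\beta(t,y)\,(\hat{\mathbf G}-\mathbf G)(dt)^\top.\tag{3.8}$$
Integration by parts yields
$$|\Delta(y)|\le|\hat M-M|+K|\hat R_y|/\tau+V_yD.\tag{3.9}$$

**Proof of Proposition 1.** We first show that $\Delta$ is uniformly bounded on $\Omega_n$. If $\tau p\ge1$, then $V_yD\le K\sqrt\xi\le K$. If $\tau p<1$, then $D\le1/\tau$, and again $V_yD\le K$. The other terms in (3.9) are bounded.

For fixed $y>a_F$, Lemma 4 bounds $|\hat R_y|$ and $V_y$ on $\Omega_n$ independently of $n$. Also $\tau\to\infty$, $D\to0$ and $\hat M\to M$. So, almost surely, $\Delta(y)\to0$ for every such $y$, and hence $\int_{y<s}|\Delta|\,dF\to0$. This controls the last term of (3.7), summed over $\varphi=1_J$, $J\in\Pi_n$.

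For the other term, condition on the first half-sample. On $\Omega_n$, (3.5) and (3.3) give $|\hat\beta|\le K/\ell_n$ and $H^*|\hat\beta|^2\le K/\ell_n$. By Bernstein's inequality,
$$P\Big(\Omega_n,\ \big|(\mathbb P_2-H^*)[\hat\beta1_J(Y)]\big|>(\log n)^{-1/4}\Big)\le K\exp\{-c(\log n)^{3/2}\}.$$
There are $O(\log\log n)$ intervals $J$, so the Borel–Cantelli lemma completes the proof. ∎

In the next two proofs, $\|\cdot\|_\kappa$ is the norm of $L^2(dF/\kappa)$. Any finite cover of $\mathcal F$ by brackets supplies an envelope $\Phi$ with $\|\Phi\|_\kappa<\infty$. By Assumption B, $\int\Phi\,dF/\kappa<\infty$ as well. We begin with Proposition 3.

**Proof of Proposition 3.** The map $\varphi\mapsto\eta_\varphi$ is linear, and $|\eta_\varphi|\le A|\varphi|$ for the positive operator
$$A\varphi=|\beta(T,Y)|\,\varphi(Y)+K\int_{y<s}\varphi(y)\,\{1+|\beta(T,y)|\}\,F(dy).$$
By Lemma 4, (3.3) and $\kappa\le K$, the first term has $L^2(H^*)$-norm at most $K\|\varphi\|_\kappa$. Lemma 4 also gives $\int|\beta(t,y)|^2G^*(dt)\le K/\kappa(y)$. By Minkowski's inequality, the second term has norm at most
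$$K\int|\varphi|\,\kappa^{-1/2}dF\le K\|\varphi\|_\kappa.$$

If $l\le\varphi\le\bar l$, each coordinate of $\eta_\varphi$ is within $A(\bar l-l)$ of the corresponding coordinate of $\eta_l$. Thus $\epsilon$-brackets for $\mathcal F$ give $K\epsilon$-brackets in $L^2(H^*)$, and Ossiander's theorem applies. ∎

**Proof of Proposition 2.** The following statements hold almost surely, simultaneously for all $a_F<y<s$. By Lemma 1, $\hat\Lambda(y)\ge\hat F^*(y)\to F^*(y)>0$, so $\tau(y)/\sqrt n\to\infty$. Since $D(s)\to0$, integration by parts gives $\hat\Gamma_y\to\Gamma_y$ and $\hat z_y\to z_y$ uniformly in $t$. Hence $\hat\beta(\cdot,y)\to\beta(\cdot,y)$ uniformly in $t$.

Consider the first term of (3.7). Let $g$ be a coordinate of $\hat\beta-\beta$. On $\Omega_n$, Lemma 4 gives
$$|g(t,y)|\le K\{\kappa(y)G^*(y)\}^{-1/2}\,1\{t\le y<s\}.$$
By (3.3), $H^*[g^2\varphi^2]\le K\|\varphi\|_\kappa^2$. So an $\epsilon$-bracket $[l,\bar l]$ for $\mathcal F$ gives the $K\epsilon$-bracket with endpoints $gl\pm|g|(\bar l-l)$ for $g\mathcal F$. By dominated convergence, the envelope $|g|\Phi$ tends to zero in $L^2(H^*)$ almost surely. Apply (3.2) conditionally on the first half-sample to obtain
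$$\sup_{\varphi\in\mathcal F}\big|(\mathbb P_2-H^*)[(\hat\beta-\beta)\varphi]\big|=o_P(n^{-1/2}).\tag{3.10}$$

For the second term of (3.7), put
$$\Delta_0(y)=(\mathbb P_1-H^*)\big[\{u(T)-\beta(T,y)\}\,v(Y)^\top\big].$$
By (3.8) and (3.5), on $\Omega_n$,
$$\sqrt n\,|\Delta(y)-\Delta_0(y)|\le\frac{K\sqrt n}{\tau(y)\kappa(y)}+S_n(y),\qquad 
S_n(y)=\sqrt n\,\Big|\int(\hat\beta-\beta)(t,y)\,(\hat{\mathbf G}-\mathbf G)(dt)^\top\Big|.$$
The first summand is at most $K/\kappa$ and tends to zero pointwise. Its integral against $\Phi\,dF$ therefore tends to zero almost surely.

Fix $y$. On $\Omega_n$, the functions $\hat\beta(\cdot,y)$ have bounded supremum and bounded variation. The products of such functions with $v_j(Y)$ form a Donsker class. Asymptotic equicontinuity therefore gives $S_n(y)\to0$ in probability.

Also, Lemmas 3 and 4 give
$$E[S_n(y)^21_{\Omega_n}]\le\frac{Kn\,ED^2}{\kappa(y)p}\le\frac K{\kappa(y)}.$$
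So $E[S_n(y)1_{\Omega_n}]$ tends to zero and is at most $K\kappa(y)^{-1/2}$. Dominated convergence yields
$$\int_{y<s}\Phi\,|\Delta-\Delta_0|\,dF=o_P(n^{-1/2}).\tag{3.11}$$

Insert (3.10) and (3.11) in (3.7), use Fubini's theorem, and average over the two half-samples. Uniformly in $\varphi$,
$$\mathbf F_n\varphi-\mathbf F\varphi=\big\{\tfrac12(\mathbb P_1+\mathbb P_2)-H^*\big\}\eta_\varphi+o_P(n^{-1/2}).$$
The sizes of the halves differ by at most one. By Proposition 3 we may replace $\frac12(\mathbb P_1+\mathbb P_2)$ by $H_n^*$. ∎

**Proof of Proposition 4.** Since $\lambda$ is nondecreasing, (2.1) shows that
$$\lambda(y)\ge\frac1{n\varepsilon_n}\qquad\text{whenever }F(y)>\varepsilon_n.\tag{3.12}$$
Let $C$ be a large constant. For large $n$ choose $y_n$ with $F(y_n)=C\varepsilon_n$. We first show that the event
$$E_n=\{\varepsilon_n\le\hat\Lambda(y_n)\le C^2\varepsilon_n\}$$
has probability at least $1-KC^{-1/2}$.

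Let $m$ be the size of the first half-sample. Given one of its observations $(T_i,Y_i)$, the variable $m\hat G^*(Y_i)-1$ is binomial with parameters $m-1$ and $G^*(Y_i)$. Hence $E[1/\hat G^*(Y_i)\mid Y_i]\le1/G^*(Y_i)$. By (3.3), $E\hat\Lambda(y_n)\le KC\varepsilon_n$. The upper inequality in $E_n$ thus fails with probability at most $K/C$.

For the lower inequality, put
$$B=\{y\le y_n:F(y)>\varepsilon_n\},\qquad S=\mathbb P_1[1_B(Y)/G^*(Y)].$$
Since $h$ is bounded below, $F^*(dy)\ge cG^*(y)F(dy)$, so $ES\ge cC\varepsilon_n$. By (3.12) and (3.4), $1/G^*\le Kn\varepsilon_n$ on $B$, so $\operatorname{Var}S\le K\varepsilon_nES$. Chebyshev's inequality gives $P(S<ES/2)\le K/C$.

Daniels' identity [16, Section 9.1] states that $P(\sup\hat G^*/G^*\ge z)=1/z$ for $z\ge1$. Taking $z=\sqrt C$, we obtain $\hat\Lambda(y_n)\ge c\sqrt C\,\varepsilon_n\ge\varepsilon_n$ outside an event of probability at most $KC^{-1/2}$. This proves the claim about $E_n$.

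From here on, constants may depend on $C$. Put $\omega_n=\min\{n\varepsilon_n,1/\lambda\}$. By (2.1), $\int\omega_n\,dF\le n\varepsilon_n^2$. The function $\hat\Lambda$ is nondecreasing, and $n\varepsilon_n$ lies between $\sqrt n$ and the cap in (1.5). On $E_n$, therefore, $\tau(y)\le C^2n\varepsilon_n$ for $y\le y_n$, and $\tau(y)\ge n\varepsilon_n$ for $y>y_n$. Regularity and (3.12) now give, on $E_n$,
$$\omega\le K\omega_n,\qquad\frac\omega\tau\le1\{y\le y_n\}+\frac{K\omega_n}{n\varepsilon_n}.$$

With either cap we have $\tau\le n$, so $\xi\le(nD^2/p)\,1\{np\ge1\}$. Lemma 3 gives $E(1+\xi)^2\le K$ and $E[(1+\xi)D]\le K\sqrt{p/n}$. From (3.5) and (3.9),
$$E\Big[1_{E_n}\int_{y<s}|\Delta|\,dF\Big]\le K\Big\{n^{-1/2}+F(y_n)+\frac1{n\varepsilon_n}\int\omega_n\,dF+\int\sqrt{\frac{\omega_n}n}\,dF\Big\}\le K\varepsilon_n.$$
From (3.5) and (3.3),
$$E\big[1_{E_n}H^*|\hat\beta|^2\big]\le K\Big(1+\int\omega_n\,dF\Big)\le Kn\varepsilon_n^2.$$

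The first bound controls the second term of (3.7), uniformly over indicators of intervals. The second bound controls the first term, by (3.1) applied conditionally on the first half-sample. On $E_n$, both terms have expected supremum at most $K\varepsilon_n$. Since $C$ is arbitrary, the proposition follows. ∎
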